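\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}

\title{The Price of Not Pruning:\\ Tight Dynamic Regret for Learners That Only Reweight the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow the Regularized Leader (FTRL) must forget in order to track a moving comparator. It can do so by reweighting past gradients, through discounts, windows or restarts, or by pruning them according to its own iterates. Pruning attains the optimal dynamic regret $O(\sqrt{T(1+P)})$ for path length $P$. We prove that reweighting cannot replace it. Among all randomized learners whose action is an arbitrary function of $k$ arbitrarily weighted sums of past gradients, the minimax dynamic regret is
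\[
\Theta\Big(\sqrt{T(1+P)}+T^{2/3}(P/k)^{1/3}\Big)
\]
for every $k$, $T$ and $P\le T$. It therefore takes order $\sqrt{T/P}$ weighted sums to match one pruned state vector. The $T^{2/3}P^{1/3}$ barrier persists, up to logarithms, on one fixed three-dimensional domain and for every learner with polylogarithmically many bits whose state updates commute. Slow reaction to switches does not explain it: against $S$ switches, the optimal rate with $k$ sums is $S(T/S)^{1/(2-2^{-k})}$ up to factors polynomial in $k$ and $\log T$, so about $\log_2\log T$ sums suffice.
\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO) \cite{zinkevich}, a learner picks an action $x_t$ from a compact convex set $\X$ at each slot $t\le T$. It then pays a convex cost $f_t(x_t)$ and observes a subgradient $g_t\in\partial f_t(x_t)$. Its \emph{dynamic regret} against comparators $u_1,\dots,u_T\in\X$, and the \emph{path length} of these comparators, are
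\[
\R_T\doteq\sum_{t=1}^T f_t(x_t)-f_t(u_t),\qquad P_T\doteq\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
\]
Under a budget $P_T\le P$, the minimax regret is of order $\sqrt{T(1+P)}$ \cite{zinkevich,ader}. This paper asks what kind of state a learner must keep in order to reach that rate.

\subsection{Background and Motivation}
The state of standard FTRL is the sum of all past gradients. This sum can grow so large that a single switch of the comparator causes linear regret \cite{jc}. Two repairs are known.

The first is to \emph{reweight} the history. Ahn et al.\ \cite{ahn} discount it geometrically, which yields the update direction of Adam, and obtain regret $O(T^{2/3}P^{1/3})$ on bounded domains. Sliding windows and scheduled restarts are repairs of the same kind. They preserve a useful feature of FTRL: each gradient contributes to the state separately, so contributions can be computed in parallel, merged, or received out of order.

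The second is to \emph{prune} the history. Mhaisen and Iosifidis \cite{pruning} add to each gradient a vector from the normal cone of $\X$ at the current iterate. With known $P$ this gives regret $O(\sqrt{(1+P)E_T})$, where $E_T=O(T)$ is the total squared error of the gradient predictions. Their diagnosis is that FTRL fails because its state is decoupled from its iterates.

Their theorems show that coupling the two is sufficient, and leave open whether it is necessary. A better discount schedule, another regularizer, or a bank of moving averages at many time scales might also reach the optimal rate. The existing lower bounds concern particular update rules and exclude none of these options.

\subsection{Methodology and Contributions}
We rule out all of them together. We let the learner keep $k$ weighted sums of past gradients, with weights that may be signed, random and chosen afresh at each slot, and we let it map these sums to an action in any way.
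\begin{itemize}
\item Theorem~\ref{thm:main} determines the minimax dynamic regret of this class up to absolute constants. An optimal member stores block sums and replays pruning on them.
\item Theorem~\ref{thm:comm} extends the barrier to nonlinear statistics, such as moving averages of squared gradients, in dimensions two and three. It assumes only that the state updates of different slots commute.
\item Theorem~\ref{thm:switch} finds the exact exponent against switching comparators for every $k$. About $\log_2\log T$ sums suffice there, compared with $\sqrt T$ sums for unit path length.
\end{itemize}

By the last result, the usual one-switch instances cannot prove the first two. Our instance is a long, thin triangle. In some blocks of slots the gradients drift sideways, with a random sign. A comparator on the short base profits from this drift while barely moving, and a comparator at the apex does not. A noisy drift along the axis cancels the profit in every block, up to a small residual that decides which end is better. To learn the sign of the residual, one must learn how \emph{often} the sideways drift occurs. Intuitively, pruning counts these events, since the normals of both slanted edges point the same way along the axis. In a weighted sum they cancel. We make this precise by reducing to the problem of estimating a correlation with little communication.

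\section{Related Work}
\textbf{FTRL and its history.} Jacobsen and Cutkosky \cite{jc} prove linear dynamic regret for FTRL-type rules driven by the unweighted gradient sum. Discounted variants are analyzed in \cite{ahn,zby,xie}, and learners restricted to a recent window in \cite{recall}. Mhaisen and Iosifidis \cite{lazy} prune periodically and find the longest period compatible with optimal regret. Our Algorithm~\ref{alg} is their method with restarts, so the new content of Theorem~\ref{thm:main} is the lower bound. Forecasters that are linear in the observations are known to be suboptimal for sequences of bounded variation \cite{babywang}. Here only the state is linear, and the action is an unrestricted function of it.

\textbf{Switching versus path length.} Wang, Zhao and Zhou \cite{wzz} show that a sequence of actions can have optimal interval regret and suboptimal dynamic regret. They recover the optimal rate through a reduction that adds normal-cone terms to the gradients. Their negative result concerns what one guarantee implies about another, whereas ours concerns what a class of learners can achieve by any means. Our switching algorithm uses nested intervals \cite{daniely} and aggregation with negligible regret to a baseline \cite{evendar,kp,sani}. The new step is to make the aggregation weights functions of the gradient sums alone. The exponents $1/(2-2^{-k})$ also occur in batched bandits \cite{perchet}.

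\textbf{Sketches and communication.} Our commutative learners are related to the unordered streaming computations of \cite{mud}. The hard problem behind our instance is a relative of Gap-Hamming \cite{iw}. We treat it with the strong data-processing inequality \cite{ag}, following the approach to correlation estimation in \cite{hlps}. The additional difficulty is that the learner also sees the compensating drift, which is correlated with the hidden data and must not reveal the answer.

\section{Dynamic Regret without Pruning}
\textbf{Settings 1.} The set $\X$ is a compact convex subset of a Euclidean unit ball, and $\Pi$ is the projection onto it. The costs are convex with $\|g_t\|\le1$. Costs and comparators are fixed before the learner draws its random seed. The learner knows $\X$, $T$ and the comparator's budget. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Weighted Sums of Gradients}
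A \emph{$k$-sum learner} plays
\[
x_t=F_t\Big(\sum_{\tau<t}\lambda^1_{t,\tau}\,g_\tau,\ \dots,\ \sum_{\tau<t}\lambda^k_{t,\tau}\,g_\tau\Big),
\]
where the real weights $\lambda^j_{t,\tau}$ and the measurable maps $F_t$ into $\X$ may depend on the seed but not on the costs. Already $k=1$ covers FTRL and the perturbed leader with any data-independent regularizers, discounts, windows and restarts. Let $V_k(T,P)$ be the smallest worst-case value of $\E\R_T$ over $P_T\le P$ that a $k$-sum learner can guarantee, on the worst set $\X$.

\begin{algorithm}[h]
\caption{Replayed Pruning}\label{alg}
\textbf{Input}: number of sums $k$, block length $W$, step size $\eta$, a point $z_1\in\X$.
\begin{algorithmic}[1]
\STATE Split time into epochs of $k$ blocks, each of $W$ slots.
\FOR{$t=1,\dots,T$}
\STATE Let $G_j$ be the sum of the gradients seen so far in block $j$ of the current epoch.
\STATE Compute $z_{j+1}=\Pi(z_j-\eta G_j)$ for $j=1,\dots,k$, and play $x_t=z_{k+1}$.
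\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Settings 1, for all integers $k,T\ge1$ and all $P\in[0,T]$,
\[
V_k(T,P)=\Theta\Big(\sqrt{T(1+P)}+T^{2/3}(P/k)^{1/3}\Big).
\]
Algorithm~\ref{alg} attains the upper bound. The lower bound holds for linear costs on a polytope of dimension $O(k)$.
\end{theorem}
\textbf{Remarks.} For $P\ge1$, the optimal rate is attainable exactly when $k=\Omega(\sqrt{T/P})$, whereas pruning attains it with one vector. Polylogarithmically many sums improve the rate $T^{2/3}P^{1/3}$ of discounting by at most a polylogarithmic factor.

\subsection{Commutative States in Fixed Dimension}
We now drop linearity. A \emph{$B$-bit commutative learner} has, for each $t$, a set of at most $2^B$ states, an initial state, and maps $U_{t,\tau,g}$ of this set to itself, such that maps with different $\tau$ commute. It applies $U_{t,\tau,g_\tau}$ for all $\tau<t$ and plays a function of the resulting state. All these objects may depend on a seed, which is not counted in $B$.

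\begin{theorem}\label{thm:comm}
Under Settings 1, let $1\le P\le T$. Consider a $B$-bit commutative learner with $B\ge1$, or a $k$-sum learner with $B\doteq k\ln(3k)$. There are linear costs and comparators with $P_T\le P$ for which $\E\R_T$ is
\begin{itemize}
\item[(a)] $\Omega\big(T^{2/3}P^{1/3}/\sqrt B\big)$ on a triangle that depends only on $P/T$;
\item[(b)] $\Omega\big(T^{2/3}P^{1/3}/(\sqrt B\,\ln^{2/3}(3T))\big)$ on one fixed convex body in $\mathbb R^3$;
\item[(c)] $\Omega\big(T^{3/5}P^{2/5}/\sqrt B\big)$ on the cone $\{(\alpha,y)/2:\ y\in\mathbb R^2,\ \|y\|\le\alpha\le1\}$.
\end{itemize}
\end{theorem}
\textbf{Remarks.} The set in (c) is a scaled copy of the $2\times2$ positive semidefinite matrices of trace at most one.

The theorem covers adaptive regularization. Suppose a learner reads $m$ sums of polynomially bounded scalar features $\phi_{t,\tau}(g_\tau)$, and its action moves by at most $1/T$ when these sums are perturbed by $T^{-O(1)}$. Rounding each summand gives a commutative learner with $B=O(m\log T)$ and changes the regret by at most one. An example is the Adam-type learner of \cite{ahn}, with a damping constant in the denominator and a projection onto $\X$.

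The form of the guarantee in \cite{pruning} is also out of reach. Use zero predictions and scale the costs in (c) by $T^{-1/2}$, with $P=1$. Then $E_T\le1$ and $P_T\le1$, yet the regret is $\Omega(T^{1/10}/\sqrt B)$. For polylogarithmic $B$, no bound that depends only on $E_T$ and $P_T$ can hold.

\subsection{Switching Comparators}
Define $V_k^{\rm sw}(T,S)$ like $V_k(T,P)$, but for comparators that change value at most $S$ times.

\begin{theorem}\label{thm:switch}
Under Settings 1, let $k\ge1$ and $1\le S\le T$ be integers, and let $\theta_k\doteq1/(2-2^{-k})$. Then
\[
\Omega\big(k^{-3/2}\big)\ \le\ \frac{V_k^{\rm sw}(T,S)}{S\,(T/S)^{\theta_k}}\ \le\ O\big(k\sqrt{\ln(3T)}\big).
\]
The lower bound holds on $\X=[-1,1]$.
\end{theorem}
\textbf{Remarks.} The exponents are $2/3,\ 4/7,\ 8/15,\dots$. Against one switch, $(1+o(1))\log_2\log T$ sums are necessary and sufficient for regret $\sqrt T\,\mathrm{polylog}\,T$. A few sums thus cure the slow reaction of FTRL on every domain, and the barrier in Theorems~\ref{thm:main} and~\ref{thm:comm} has a different cause.

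\section{Tools for the Lower Bounds}\label{sec:tools}
We first isolate the geometry that we need. Let $d\ge1$ be an integer, $0<\kappa\le1/7$ and $s,\ell>0$. A \emph{$(d,\kappa,s,\ell)$-frame} on $\X$ consists of linear functionals $h,\alpha_1,\dots,\alpha_d,q_1,\dots,q_d$ with the following properties, for all $i\le d$ and $e\in\{-1,0,1\}$.
\begin{itemize}
\item[(F1)] On $\X$ we have $0\le\alpha_i\le1$, and $zh-q_i\le|e|\alpha_i+3|z-e|$ whenever $|z-e|\le1/4$.
\item[(F2)] For each $\sigma\in\{\pm1\}^d$ there is a point $u(\sigma,i,e)\in\X$ at which $\alpha_i=\one\{\sigma_i=1\}$ and $eh-q_i=|e|\alpha_i$. Any two such points with the same $\sigma$ are within distance $\ell$.
\item[(F3)] For $|c|\le1$ and $|z|\le2$, the functional $\Gamma_{i,c,z}\doteq s\,[(c-\kappa)\alpha_i+2\kappa(zh-q_i)]$ has norm at most one.
\end{itemize}
In the thin triangle, $d=1$ and $q_1=0$, while $\alpha_1$ is the position along the axis and $h$ is the rescaled sideways position.

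\begin{proposition}\label{prop}
Let $\X$ carry a $(d,\kappa,s,\ell)$-frame and let $0<\gamma\le1/2$. Put $H=B$ for a $B$-bit commutative learner and $H=k\ln(100/\gamma)$ for a $k$-sum learner. If $32\gamma^2H\le d$, then there are linear costs and comparators with
\[
P_T\le80\kappa^2\ell\,T\qquad\text{and}\qquad\E\R_T\ge s\kappa\gamma\,T/16 .
\]
\end{proposition}

We construct a random instance and bound the expected regret for each fixed seed. The learner is therefore deterministic in what follows.

\paragraph{The compensating drift.} Let $W=\lfloor1/(40\kappa^2)\rfloor\ge1/(80\kappa^2)$. For a string $c$ of $|c|$ signs and $w=\pm1$, put
\[
Q(c)=2^{-|c|},\qquad L^w(c)=\prod_{m\le|c|}(1-\kappa wc_m),\qquad Q^w(c)=Q(c)L^w(c).
\]
Call $c$ \emph{live} if $|c|<W$ and $L^+,L^-\ge2/3$ on every prefix of $c$, including $c$ itself. Extend the empty string one sign at a time until it is no longer live, and call the result \emph{terminal}. Then $Q$ and $Q^w$ are probability distributions on terminal strings, under which each new sign has conditional mean $0$ and $-\kappa w$, respectively. The same formulas give the probabilities of prefixes. We have
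\begin{equation}\label{eq:walk}
Q^w(c)\ge Q(c)/2\ \text{ for all terminal }c,\qquad\qquad Q(|c|=W)\ge1/2 .
\end{equation}
The first bound holds because $\frac23(1-\kappa)\ge\frac12$. For the second, under $W$ fair signs $L^w$ is a martingale with mean one and final variance $(1+\kappa^2)^W-1\le\exp(1/40)-1$. By Kolmogorov's maximal inequality, one of $L^+,L^-$ drops below $2/3$ with probability at most $18(\exp(1/40)-1)<1/2$.

\paragraph{The instance.} Put $\nu=\gamma/48$ for a $k$-sum learner and $\nu=0$ for a commutative one. Draw $\sigma\in\{\pm1\}^d$ uniformly, once. Split time into blocks of $W$ slots, truncating the last one. Given $\sigma$, generate the blocks independently as follows.
\begin{enumerate}
\item Draw a uniform type $i\le d$. Then draw a sign $w$ and a terminal string $c$ with probability
\begin{equation}\label{eq:law}
\tfrac12\big[Q^w(c)+\sigma_i\gamma\,w\,Q(c)\big].
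\end{equation}
These numbers sum to one, and they are nonnegative by \eqref{eq:walk}.
\item Independently draw a uniform sign $a$ and a uniform $\xi\in[-\nu,\nu]$. Put $b=aw$ and $e=(a+b)/2$.
\item Assign each slot to Alice or Bob by a fair coin. Put $z=a+\xi$ in Alice's slots and $z=b$ in Bob's.
\item The $m$-th slot is \emph{active} if $m\le|c|$, and then its cost is $-\Gamma_{i,c_m,z}$. Other slots have cost zero. The comparator is $u(\sigma,i,e)$ throughout the block.
\end{enumerate}
By (F2) and (F3), $\|g_t\|\le1$ and $P_T\le\ell T/W\le80\kappa^2\ell T$.

\paragraph{Public data.} Fix a slot $t$. We generate the blocks that precede its block in an equivalent way. By \eqref{eq:law}, the string $c$ has law $(Q^++Q^-)/2$ regardless of $\sigma$ and $i$, and
\[
\E[w\mid\sigma,i,c]=r+(1-|r|)\rho,\qquad r\doteq\frac{Q^+(c)-Q^-(c)}{Q^+(c)+Q^-(c)},\qquad\rho\doteq\frac{\sigma_i\gamma\,Q(c)}{\min(Q^+(c),Q^-(c))}.
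\]
Here $|\rho|\le2\gamma\le1$ by \eqref{eq:walk}. So we may draw $i$ and $c$ first. With probability $|r|$ we then declare the block \emph{revealed} and set $w=\operatorname{sign}r$. Otherwise we draw $w$ with mean $\rho$.

Let $Z$ record the types, strings and slot assignments of the earlier blocks, which of them are revealed, and the pairs $(a,b)$ of the revealed ones. Then $Z$ is independent of $\sigma$. Let $\mathbf a,\mathbf b$ collect the signs of the unrevealed earlier blocks, and let $\boldsymbol\xi$ collect the perturbations of all earlier blocks. A \emph{message} is a function $M$ of $(Z,\mathbf a,\boldsymbol\xi)$ such that $x_t$ is determined by
\[
Y\doteq(Z,M,\mathbf b)
\]
and the gradients already seen in the current block. We measure information in nats.

\begin{lemma}[Short Messages]\label{lem:msg}
There is a message with $I(M;\mathbf a\mid Z)\le H$.
\end{lemma}
\begin{proof}
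For a commutative learner, let $M$ be the state obtained by applying only the maps of Alice's slots in earlier blocks. The remaining maps can be applied afterwards, and $M$ has entropy at most $B$.

For a $k$-sum learner, an active gradient in an earlier block is a vector determined by $Z$, minus $2s\kappa z\nabla h$. Let $M_j$ be the sum of $\lambda^j_{t,\tau}z_\tau$ over Alice's active slots in earlier blocks. Then $M\in\mathbb R^k$ is a message. It has the form $A(\bar{\mathbf a}+\boldsymbol\xi)$, where $\bar{\mathbf a}$ lists the signs $a$ of all earlier blocks and the matrix $A$ is determined by $Z$.

Condition on $Z$. Only the row space of $A$ matters, so we may assume that $A$ has $k'\le k$ orthonormal rows. The covariance of $M$ is then at most $1+\nu^2/3$ times the identity. The Gaussian upper bound on the differential entropy $\Ent$ and Lemma~\ref{lem:zf} give
\[
I(M;\mathbf a)=\Ent(M)-\Ent(A\boldsymbol\xi)\le\frac{k'}2\ln\big(2\pi\mathrm e(1+\nu^2/3)\big)-k'\ln(2\nu)\le k\ln(100/\gamma).\qedhere
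\]
\end{proof}

Let $\delta_i$ be the total variation distance between the laws of $Y$ given $\sigma_i=1$ and given $\sigma_i=-1$. Let $\bar\delta$ be the average of $\delta_1,\dots,\delta_d$. The next bound holds however many blocks have elapsed.

\begin{lemma}[The Signs Stay Hidden]\label{lem:hide}
$\bar\delta^{\,2}\le8\gamma^2H/d$.
\end{lemma}
\begin{proof}
Given $(\sigma,Z)$, the vector $\mathbf a$ is uniform. The vector $\mathbf b$ is its entrywise product with independent signs that are independent of $(\mathbf a,M)$ and have means at most $2\gamma$ in absolute value. Given $Z$, neither the law of $\mathbf b$ nor that of $(\mathbf a,M)$ depends on $\sigma$. The chain rule and Lemma~\ref{lem:sdpi} therefore give
\[
I(\sigma;Y)=I(\sigma;M\mid\mathbf b,Z)\le I(\sigma,\mathbf b;M\mid Z)=I(\mathbf b;M\mid\sigma,Z)\le4\gamma^2I(\mathbf a;M\mid Z)\le4\gamma^2H .
\]
The $\sigma_i$ are independent, so $\sum_iI(\sigma_i;Y)\le I(\sigma;Y)$. Pinsker's inequality gives $\delta_i^2\le2I(\sigma_i;Y)$, and Cauchy--Schwarz completes the proof.
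\end{proof}

\begin{lemma}[Regret in One Slot]\label{lem:slot}
$\E[f_t(x_t)-f_t(u_t)]\ge s\kappa\big(\gamma(1-\bar\delta)/4-3\nu\big)$.
\end{lemma}
\begin{proof}
Let $t$ be the $m$-th slot of its block, and let $i,w,c,a,\xi,e$ refer to that block. Neither $x_t$ nor $u_t$ depends on the assignment of slot $t$. Averaging over this assignment replaces $z$ by $\bar z=e+\xi/2$. Since $2|e|=1+w$, properties (F1) and (F2) give, in an active slot,
\begin{align*}
\Gamma_{i,c_m,\bar z}(x_t)&\le s\big[(c_m+\kappa w)\,\alpha_i(x_t)+3\kappa\nu\big],\\
\Gamma_{i,c_m,\bar z}(u_t)&=s\big[(c_m+\kappa w)\,\one\{\sigma_i=1\}+\kappa\xi\,h(u_t)\big].
\end{align*}
The variable $\xi$ is centered and independent of $(u_t,c)$. With $\Delta\doteq\one\{\sigma_i=1\}-\alpha_i(x_t)$, we obtain
\begin{equation}\label{eq:slot}
\E[f_t(x_t)-f_t(u_t)]\ge s\,\E\big[\one\{m\le|c|\}(c_m+\kappa w)\Delta\big]-3s\kappa\nu .
\end{equation}
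Condition on $\sigma$, $Y$, $i$, $a$, $\xi$ and the assignments. The slot is active exactly when $c$ begins with a live string $c'$ of length $m-1$, and then $\Delta=\Delta(w,c')$. The variable $c_m+\kappa w$ has conditional mean $0$ under $Q^w$ and $\kappa w$ under $Q$. Hence
\[
\sum_{c_m=\pm1}\tfrac12\big[Q^w(c'c_m)+\sigma_i\gamma wQ(c'c_m)\big](c_m+\kappa w)=\tfrac12\,\sigma_i\gamma\kappa\,Q(c').
\]
The expectation on the right of \eqref{eq:slot} thus equals
\[
\gamma\kappa\sum_{w}\sum_{c'}\tfrac12Q(c')\,\E[\sigma_i\Delta(w,c')].
\]
The variables $i,a,\xi$ and the assignments of the current block are independent of $(\sigma,Y)$. When they and $(w,c')$ are fixed, $\alpha_i(x_t)$ is a function of $Y$ with values in $[0,1]$, so $\E[\sigma_i\alpha_i(x_t)]\le\delta_i/2$. Averaging over $i$ gives $\E[\sigma_i\Delta(w,c')]\ge(1-\bar\delta)/2$. Finally, $\sum_{c'}Q(c')\ge1/2$ by \eqref{eq:walk}.
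\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:hide} gives $\bar\delta\le1/2$ at every slot. By Lemma~\ref{lem:slot}, each slot then contributes at least $s\kappa(\gamma/8-\gamma/16)$. This holds for every seed, and the law of the instance does not depend on the seed. Hence some realization of the instance has the claimed regret in expectation over the seed.
\end{proof}

\subsection{Regret Bound Derivation}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} The term $\sqrt{T(1+P)}$ is standard \cite{ader}. On $[-1,1]$, take independent random signs as gradients and split time into $\min(T,1+\lfloor P/2\rfloor)$ nearly equal intervals. Compare with the best endpoint on each interval and apply Khintchine's inequality.

Put $d=49k$. If $P=0$ or $Pd^2>160T$, then $T^{2/3}(P/k)^{1/3}=O(\sqrt{TP})$ and we are done. Otherwise let $\kappa=(P\sqrt d/(160T))^{1/3}$. Then $\kappa^2d\le1$, and in particular $\kappa\le1/7$.

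We join $d$ thin triangles so that they share one sideways coordinate. The $k$ sums then take only $k$ scalar measurements of the sideways data, which must serve $49k$ hidden signs. Define
\[
\X=\Big\{\frac1{2\sqrt d}\Big(\alpha,\ \kappa\beta,\ \kappa\sum_j\beta_j,\ \kappa h\Big):\ \alpha,\beta\in\mathbb R^d,\ \ 0\le\beta_j\le\alpha_j\le1,\ \ |h|\le\sum_j\beta_j\Big\}\subset\mathbb R^{2d+2}.
\]
Its points have squared norm at most $(1+\kappa^2+2\kappa^2d)/4\le1$. Regard $\alpha_i$, $\beta_i$, $\sum_j\beta_j$ and $h$ as rescaled coordinate functionals, and put $q_i=2(\sum_j\beta_j-\beta_i)$. We check that these form a frame.
\begin{itemize}
\item For $|z|\le2$ we have $zh-q_i\le|z|\beta_i\le|z|\alpha_i$ on $\X$, which gives (F1).
\item For $u(\sigma,i,e)$, take $\alpha_j=\one\{\sigma_j=1\}$ for all $j$, $\beta_i=\alpha_i$, $\beta_j=0$ for $j\ne i$, and $h=e\alpha_i$. For fixed $\sigma$, squared distances are at most $\kappa^2(2+1+4)/(4d)$. So (F2) holds with $\ell=2\kappa/\sqrt d$.
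\item The nonzero coefficients of $\Gamma_{i,c,z}$ are among $2s\sqrt d\,(c-\kappa,\,4,\,-4,\,2z)$. So (F3) holds with $s=1/(15\sqrt d)$.
\end{itemize}
Take $\gamma=1/2$, for which $32\gamma^2H=8k\ln200\le d$. Proposition~\ref{prop} gives $P_T\le160\kappa^3T/\sqrt d=P$ and
\[
\E\R_T\ge\frac{\kappa T}{480\sqrt d}=\Omega\big(T^{2/3}(P/k)^{1/3}\big).
\]

\emph{Upper bound.} Algorithm~\ref{alg} is a $k$-sum learner. Consider block $j$ of an epoch and number its slots from one. Let $\mu_n$ and $y_{n+1}$ be the minimum and the minimizer over $\X$ of $\dtp{g_1+\dots+g_n}{x}+\|x-z_j\|^2/(2\eta)$. The action in slot $n$ is $y_n$, and $\mu_0=0$. Strong convexity gives
\[
\mu_n\ge\mu_{n-1}+\frac{\|y_{n+1}-y_n\|^2}{2\eta}+\dtp{g_n}{y_{n+1}}\ge\mu_{n-1}+\dtp{g_n}{y_n}-\frac\eta2 .
\]
Sum over the block and use strong convexity once more at the final minimizer $z_{j+1}$. For every $u\in\X$,
\[
\sum_n\Big(\dtp{g_n}{y_n-u}-\frac\eta2\Big)\le\frac{\|u-z_j\|^2-\|u-z_{j+1}\|^2}{2\eta}.
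\]
Take $u$ to be the first comparator of the block. Freezing the comparator in this way costs at most $(W-1)P$ in total. Within an epoch the right-hand sides telescope, up to $2/\eta$ for the first block and $(2/\eta)\|u'-u\|$ for each change from $u$ to $u'$. With $N=\lceil T/(kW)\rceil$ and $\eta=2\sqrt{(N+P)/T}$,
\[
\R_T\le\frac{2(N+P)}\eta+\frac{\eta T}2+(W-1)P=2\sqrt{T(N+P)}+(W-1)P .
\]
Choose $W=\lceil(T/P)^{2/3}k^{-1/3}\rceil$, or $W=T$ if $P=0$. Then $\R_T\le2\sqrt{T(1+P)}+3T^{2/3}(P/k)^{1/3}$.
\end{proof}

Theorem~\ref{thm:comm} follows from Proposition~\ref{prop} with three frames that have $d=1$. Theorem~\ref{thm:switch} needs separate arguments. Both proofs are in Appendix~\ref{app:proofs}.

\section{Conclusion}
Pruning does more than limit the memory of FTRL. It makes the effect of a gradient depend on the gradients that came before it, and on general domains no small state attains optimal dynamic regret without such dependence. Projected gradient descent, proximal regularizers and loss-driven ensembles have this dependence too, which is why our lower bounds do not apply to them. Two questions remain open. In the plane, our bounds place the gain from $k$ sums between $k^{1/3}$ and $\sqrt{k\log k}$. We also do not know whether a polynomial barrier holds on the Euclidean ball for polylogarithmic $k$.

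\appendix
\section{Missing Proofs for Section 3}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:comm}}
Take $d=1$ and $\gamma=1/(20\sqrt B)$. For a commutative learner, $H=B$. For a $k$-sum learner, $\sqrt B\le3k$ gives $H=k\ln(2000\sqrt B)\le8B$. In both cases $32\gamma^2H\le1$, so Proposition~\ref{prop} yields regret $\Omega(s\kappa T/\sqrt B)$. It remains to give frames with $80\kappa^2\ell\le P/T$. We omit the index $i$.

\medskip\noindent\textbf{(a)} Let $\kappa=(P/T)^{1/3}/7$ and $\X=\{(\alpha,\kappa h)/2:\ |h|\le\alpha\le1\}$, with $q=0$. Take $h=e\alpha$ for the comparators. This is a frame with $s=1/9$ and $\ell=\kappa$, and $80\kappa^3\le P/T$.

\medskip\noindent\textbf{(b)} Let $\varphi(p)=\sum_{n\ge1}n^{-2}\max(0,p-2^{-n})$, a convex function from $[0,1]$ to $[0,2]$. Let
\[
\X=\{(\alpha,\alpha p,\alpha v)/3:\ \alpha,p\in[0,1],\ \varphi(p)\le v\le2\}.
\]
This is a truncated cone over a planar convex body, and it lies in the unit ball. Fix $j\ge1$, and put $\ell=2^{-j-2}$ and $\kappa=\ell/(j+1)^2$. On $J=[2\ell,4\ell]$, the function $\varphi$ agrees with the affine function $A(p)=\sum_{n>j}n^{-2}(p-2^{-n})$, whose two coefficients are at most one in absolute value. The kinks at the ends of $J$ give $\varphi(p)-A(p)\ge\operatorname{dist}(p,J)/(j+1)^2$. Define the linear functionals
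\[
h=\alpha(p-3\ell)/\ell,\qquad q=2\alpha(v-A(p))/\kappa .
\]
For $|z|\le2$ we get $zh\le|z|\alpha+2\alpha\operatorname{dist}(p,J)/\ell\le|z|\alpha+q$, which gives (F1). The points with $p=(3+e)\ell$ and $v=A(p)$ satisfy (F2), since their distances are at most $2\sqrt2\,\ell/3$. In the coordinates $(\alpha,\alpha p,\alpha v)$, the three terms of $\Gamma/s$ have norms at most $2$, $2$ and $7$. So (F3) holds with $s=1/33$.

Put $\pi_j=80\kappa^2\ell=80\kappa^3(j+1)^2$. Then $\pi_1\ge1/103$, $\pi_j\le8^{-j}$ and $\pi_j/\pi_{j+1}\le41$. Choose the least $j$ with $\pi_j\le P/T$. It satisfies $j=O(\ln(3T))$ and $\pi_j\ge P/(103T)$. Therefore $\kappa=\Omega((P/T)^{1/3}\ln^{-2/3}(3T))$.

\medskip\noindent\textbf{(c)} Let $\kappa=(P/T)^{2/5}/7$, $h=\sqrt{1+2/\kappa}\;y_1$ and $q=(\alpha-y_2)/\kappa$. For fixed $\alpha$, the maximum of $zh-q$ is $\alpha\psi(z)$, where
\[
\psi(z)=\sqrt{(1+2/\kappa)z^2+\kappa^{-2}}-1/\kappa .
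\]
We have $\psi(0)=0$, $\psi(\pm1)=1$, and $|\psi'(z)|\le(2+\kappa)|z|\le3$ for $|z|\le5/4$. This gives (F1). The maximizers for $z=-1,0,1$ lie on a circular arc with $y_2\ge0$ and $|y_1|\le\sqrt{2\kappa}$, which gives (F2) with $\ell=\sqrt{2\kappa}$. The norm of $\Gamma/s$ is at most $2(2+4\sqrt{\kappa^2+2\kappa}+2\sqrt2)\le16$, so we may take $s=1/16$. Finally, $80\sqrt2\,\kappa^{5/2}\le P/T$. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}
Both directions use nested blocks. Given $\Lambda\ge1$, let $W_j$ be the largest power of two not exceeding $\Lambda^{2-2^{1-j}}$. The \emph{level-$j$ blocks} are the consecutive intervals of $W_j$ slots. Then
\begin{equation}\label{eq:scales}
\Lambda/2\le W_1\le\Lambda,\qquad\Lambda/2\le W_{j+1}/\sqrt{W_j}\le2\Lambda .
\end{equation}
We work with the gains $v_t=-g_t$.

\paragraph{Upper bound.} Let $\Lambda=(T/S)^{\theta_k}$, so that $W_k\le T$ and $T/\sqrt{W_k}\le2S\Lambda$. For $j\le k$, let $G_j$ be the sum of the gains before slot $t$ in the current level-$j$ block. Put
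\[
\Psi_j(G)=\max_{x\in\X}\ \dtp Gx-\tfrac12\sqrt{W_j}\,\|x\|^2,\qquad r_{j,t}=\Psi_j(G_j+v_t)-\Psi_j(G_j)-\frac1{2\sqrt{W_j}},
\]
and let $x_{j,t}$ be the maximizer at $G_j$. The function $\Psi_j$ is $1$-Lipschitz and $W_j^{-1/2}$-smooth, and $\Psi_j(0)\le0$. Hence, for every level-$j$ block $I$ and every $u\in\X$,
\begin{equation}\label{eq:cert}
-\tfrac32\le r_{j,t}\le\dtp{v_t}{x_{j,t}}\le1,\qquad\sum_{t\in I}r_{j,t}\ge\sum_{t\in I}\dtp{v_t}u-\sqrt{W_j}.
\end{equation}

We aggregate the levels using these lower bounds in place of the true gains. Put $y_{k,t}=x_{k,t}$ and $m_{k,t}=r_{k,t}$. For $j=k-1,\dots,1$, let $\eta_j=\min(1/18,\sqrt{\ln(3T)/W_j})$ and define
\begin{align*}
D_{j,t}&=\eta_j(r_{j,t}-m_{j+1,t})-9\eta_j^2,& K_{j,t}&=\frac1T\exp\Big(\sum_\tau D_{j,\tau}\Big),\qquad p=\frac{K_{j,t}}{1+K_{j,t}},\\
y_{j,t}&=(1-p)\,y_{j+1,t}+p\,x_{j,t},& m_{j,t}&=m_{j+1,t}+\frac1{\eta_j}\ln\big(1-p+p\exp D_{j,t}\big),
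\end{align*}
where $\tau$ ranges over the slots before $t$ in the current level-$j$ block. The learner plays $y_{1,t}$. Over the same range of $\tau$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_\tau(m_{j,\tau}-m_{j+1,\tau})=\frac1{\eta_j}\ln\frac{1+K_{j,t}}{1+1/T}.
\end{equation}

\emph{This is a $k$-sum learner.} We show by downward induction that the sum of $m_j$ over the elapsed part of the level-$j$ block is a function of $(t,G_j,\dots,G_k)$. The corresponding sum of $r_j$ telescopes, which settles $j=k$. For $j<k$, the sum of $m_{j+1}$ over the same slots is a difference of two values of the level-$(j+1)$ function. One is its current value. The other is its value at the start of the level-$j$ block, when the sums were $G_i-G_j$ for $i>j$. So $K_{j,t}$ is a function of $(t,G_j,\dots,G_k)$, and \eqref{eq:tele} completes the induction. It follows that $y_{1,t}$ is a function of $(t,G_1,\dots,G_k)$.

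\emph{Regret.} Each $m_{j,t}$ lies between $m_{j+1,t}$ and $r_{j,t}-9\eta_j$, and hence in $[-2,1]$. Thus $z=\eta_j(r_{j,t}-m_{j+1,t})$ satisfies $|z|\le3\eta_j\le1/6$, and $\exp D_{j,t}\le\exp(z-z^2)\le1+z$. This gives $m_{j,t}\le(1-p)m_{j+1,t}+pr_{j,t}$. By induction, $m_{j,t}\le\dtp{v_t}{y_{j,t}}$.

Now apply \eqref{eq:tele} to a whole level-$j$ block $I$ with $j<k$, and bound $1+K$ from below by $1$ or by $K$:
\[
\sum_{t\in I}m_{j,t}\ge\sum_{t\in I}m_{j+1,t}-\frac{18\sqrt{W_j}}T,\qquad
\sum_{t\in I}m_{j,t}\ge\sum_{t\in I}r_{j,t}-9\eta_jW_j-\frac{\ln(1+T)}{\eta_j}.
\]
The losses in the first inequality add up to $O(k)$ over all blocks and levels. The second inequality and \eqref{eq:cert} give
\[
\sum_{t\in I}\big(\dtp{v_t}u-m_{j,t}\big)=O\Big(\sqrt{W_j\ln(3T)}\Big).
\]
If $\eta_j=1/18$, we use the trivial bound $3W_j$ here instead. For $j=k$ the display follows from \eqref{eq:cert} alone.

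Partition time into the maximal blocks of levels at most $k$ on which the comparator is constant, and at most $S$ remaining level-one blocks. There are at most $SW_{j+1}/W_j$ maximal blocks of level $j<k$, and at most $2T/W_k$ of level $k$. On each one, pass from $m_1$ to $m_j$ by the first inequality and then apply the last display. By \eqref{eq:scales},
\[
\R_T\le2SW_1+O(k)+O\big(\sqrt{\ln(3T)}\big)\Big(S\sum_{j<k}\frac{W_{j+1}}{\sqrt{W_j}}+\frac T{\sqrt{W_k}}\Big)=O\big(kS\Lambda\sqrt{\ln(3T)}\big).
\]

\paragraph{Lower bound.} Let $\X=[-1,1]$ and fix the seed. We first treat one switch and $N$ slots. Put $\Lambda=N^{\theta_k}$ and use only the first $W_{k+1}\le N$ slots. Let $\varepsilon=1/(16\pi\sqrt{k+1})$ and $\mu_j=\varepsilon\Lambda/W_j$. By \eqref{eq:scales}, $\mu_j\le2\varepsilon$ for all $j$, and $\mu_j\sqrt{W_{j-1}}\le2\varepsilon$ for $j\ge2$.

Let $\zeta_t$ and $\zeta'_i$ be independent variables with the density of Lemma~\ref{lem:shift}. Draw uniformly a level $j\le k+1$, a level-$j$ block $I_j$ and a sign $\sigma$. For $i>j$, let $I_i$ be the level-$i$ block containing $I_j$, and let $J_i$ be the slots of $I_i$ that precede $I_{i-1}$. The gain $v_t$ is $\zeta_t$ plus a drift. The drift is $\frac14+\frac12\zeta'_i\ge0$ on $J_i$, it is $\sigma\mu_j$ on $I_j$, and it is zero afterwards. The comparator is $1$ before $I_j$ and $\sigma$ from then on.

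The comparator is optimal for the drift, so every slot has nonnegative expected regret given $(j,I_j)$. A slot $t\in I_j$ has expected regret at least $\mu_j(1-\delta)$, where $\delta$ is the total variation distance between the laws of the $k$ sums under $\sigma=1$ and $\sigma=-1$.

Fix $t$. Let $I_0=\{t\}$, let $I_1\subseteq\dots\subseteq I_{k+1}$ be the blocks containing $t$, and define $J_1,\dots,J_{k+1}$ as above. These sets partition the past. Since there are only $k$ sums, there is a nonzero $\beta\in\mathbb R^{k+1}$ such that adding $\beta_i$ to the gains on each $J_i$ changes none of them. Choose $j$ that maximizes $|\beta_j|$, and scale $\beta$ so that $\beta_j=2\mu_j$.

Suppose that this level $j$ and this block $I_j$ are drawn. Changing $\sigma$ from $-1$ to $1$ adds $2\mu_j$ to the gains on $J_1\cup\dots\cup J_j$. Subtracting $\beta$ from this shift does not alter its effect on the sums. The remaining shift has three parts.
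\begin{itemize}
\item On $J_j$ it vanishes.
\item On $J_1\cup\dots\cup J_{j-1}$, which is empty for $j=1$, it has norm at most $4\mu_j\sqrt{W_{j-1}}\le8\varepsilon$.
\item On each $J_i$ with $i>j$, it amounts to shifting $\zeta'_i$ by $2|\beta_i|\le8\varepsilon$ in absolute value.
\end{itemize}
Lemma~\ref{lem:shift} gives $\delta\le8\pi\varepsilon\sqrt{k+1}=1/2$. Slot $t$ therefore contributes at least
\[
\frac1{k+1}\cdot\frac{W_j}{W_{k+1}}\cdot\frac{\mu_j}2=\frac{\varepsilon\Lambda}{2(k+1)W_{k+1}}
\]
to the expected regret. Summing over $t$ gives $\Omega(k^{-3/2}N^{\theta_k})$.

For $S$ switches, concatenate $n=\lceil S/2\rceil$ independent copies with $N=\lfloor T/n\rfloor$, and give unused slots zero cost. The comparator switches at most $2n-1\le S$ times. Conditioning on the earlier copies only adds constants to the sums, so the bound applies to each copy. \qed

\section{Auxiliary Lemmas}
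The following results are known. We include proofs of the last two for convenience.

\begin{lemma}[Special case of the inequality of Zamir and Feder \cite{zf}]\label{lem:zf}
Let $\boldsymbol\xi$ have independent coordinates, uniform on $[-\nu,\nu]$, and let $A$ have $k$ orthonormal rows. Then $\Ent(A\boldsymbol\xi)\ge k\ln(2\nu)$.
\end{lemma}

\begin{lemma}[Strong data processing; see \cite{ag,hlps}]\label{lem:sdpi}
Let $\mathbf a$ be a uniform sign vector and let $b_n=a_nw_n$. Suppose the signs $w_n$ are independent of each other and of $(\mathbf a,M)$, with $|\E w_n|\le\rho\le1$. Then $I(M;\mathbf b)\le\rho^2I(M;\mathbf a)$.
\end{lemma}
\begin{proof}
For a uniform sign $a$ and any $U$, we have $I(U;a)=\E\,\Phi(\E[a\mid U])$, where $\Phi(y)=\sum_{m\ge1}y^{2m}/(2m(2m-1))$. This function satisfies $\Phi(\rho'y)\le\rho^2\Phi(y)$ for $|\rho'|\le\rho$. With $U=(M,a_{<n})$ we have $\E[b_n\mid U]=\E w_n\cdot\E[a_n\mid U]$. The chain rule and data processing now give
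\[
I(M;\mathbf b)=\sum_nI(M,b_{<n};b_n)\le\sum_nI(M,a_{<n};b_n)\le\rho^2\sum_nI(M,a_{<n};a_n)=\rho^2I(M;\mathbf a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\boldsymbol\zeta$ have independent coordinates with density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. For every fixed vector $\mathbf v$, the laws of $\boldsymbol\zeta$ and $\boldsymbol\zeta+\mathbf v$ are within total variation distance $\pi\|\mathbf v\|$.
\end{lemma}
\begin{proof}
The square root $\phi$ of the density is absolutely continuous on $\mathbb R$, with $\int\phi'^2=\pi^2$. Hence $\int(\phi(y)-\phi(y-v_n))^2\,dy\le\pi^2v_n^2$. This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance.
\end{proof}

\end{document}
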